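# Which types of inference are tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal, maximum-a-posteriori (MAP), marginal MAP and planning inference in a Markov decision process maximize one variational objective, with different weights on its entropy terms. Three of these weightings can be solved in polynomial time and one is NP-hard. What happens for all the others? We classify the whole six-dimensional space of weightings. Up to time reversal, five explicit families are solvable in polynomial time, and one three-dimensional cone is equivalent to computing a hypercontractive norm of a nonnegative matrix. Every other weighting is NP-hard. Concavity is not the dividing line: one family is solved by a Bellman recursion whose backup is a maximum-weight matching, and no concave weighting has the same values. The classification also singles out planning. Unless P = NP, every tractable weighting that is exact on Markov chains and never overestimates the utility computes exactly the planning value.

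## 1 Introduction

Lázaro-Gredilla et al. (2024) showed that planning in a Markov decision process (MDP) is a type of variational inference with its own entropy weights. In their comparison, the concave types are tractable. Marginal MAP (MMAP), the tightest of their lower bounds on the utility, is neither concave nor tractable. This suggests two questions. Does concavity decide tractability? And is there a tractable type between MMAP and planning?

We answer both in the negative, assuming P ≠ NP, by treating *every* weighting of the local entropies as a type of inference. Earlier work gives sufficient conditions for concavity and hardness results for particular objectives. We place every rational weighting, with any signs, into one of three classes. The only complexity left open is that of a standard matrix norm problem, to which the middle class is equivalent.

## 2 Background

### 2.1 MDPs and notation

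An *instance* has finite state sets $\mathcal X_0,\dots,\mathcal X_T$, finite action sets $\mathcal A_0,\dots,\mathcal A_{T-1}$, and explicit tables $\theta_t(x,a,y)\in\mathbb Q\cup\{-\infty\}$. Triples with a finite entry are *allowed*, and we assume that some trajectory is allowed. The sets $\mathcal X_0$ and $\mathcal X_T$ are singletons, so an initial distribution is part of the first table.

An MDP with exponential utility has $\theta_t=\log P(y|x,a)+\lambda R_t(x,a,y)$. Every table can be written in this way: take $P$ uniform on the allowed successors, and make an action unavailable when it has none. Changing the entries by $\delta$ changes the values below by at most $T\delta$, so reductions may use logarithms as entries and round them.

We write $(X,A,Y)$ for the state, action and next state of one step. Also, $z^\pm=\max(\pm z,0)$ and

$$\operatorname{smax}^{\beta}_j z_j=\begin{cases}\beta\log\sum_j e^{z_j/\beta}&\beta>0,\\ \max_j z_j&\beta\le0.\end{cases}$$

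### 2.2 Types of variational inference

A *type* is a vector $w=(\tau,c,u,v,r,s)\in\mathbb Q^6$. Its entropy term and value are

$$h_w=\tau H(Y|X)+cH(A|X,Y)+uH(A|X)+vH(A|Y)+rH(A)+sH(X),$$

$$F_w=\max_{q}\ \sum_t\big(\langle\theta_t\rangle_{q_t}+h_w(q_t)\big).$$

Here the $q_t$ are distributions on allowed triples that agree on shared states.

The difference $H(Y)-H(X)$ sums to zero along the chain. We write $h\simeq h'$ when two entropy terms differ by a fixed multiple of it. Up to this relation, every linear combination of the seven joint entropies of $(X,A,Y)$ is some $h_w$. Reversing time exchanges $u$ and $v$.

| Inference | Entropy term | $(\tau,c,u,v,r,s)$ |
|---|---|---|
| Marginal | $H(Y,A\mid X)$ | $(1,1,0,0,0,0)$ |
| Planning | $H(Y\mid X,A)$ | $(1,1,-1,0,0,0)$ |
| MMAP | $H(Y,A\mid X)-H(A)$ | $(1,1,0,0,-1,0)$ |
| MAP | $0$ | $(0,0,0,0,0,0)$ |

*Table 1: The types compared by Lázaro-Gredilla et al. (2024). We omit their common factor $1/\lambda$.*

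A fixed type is *tractable* if $F_w$ can be computed within additive error $\varepsilon$ in time polynomial in the instance size and $\log(1/\varepsilon)$. NP-hardness refers to the same task, under Turing reductions.

## 3 Results

### 3.1 The classification

Define

$$\begin{aligned}\ell&=\tau+s+(u+r)^++(v+r)^+, &\kappa&=\tau+s+u+v+r,\\ \mu&=\min(0,\,u,\,v,\,u+v,\,u+v+r), &\alpha_0&=c+u+v+r.\end{aligned}$$

| Family | Condition | Solved by |
|---|---|---|
| (C) | $s\ge0,\ s+r\ge0,\ \min(\tau,c)+\mu\ge0$ | concave maximization |
| (A) | $u=v=r=0,\ \tau\ge0,\ s\ge0$ | eliminating actions, then (C) |
| (D) | $\max(s,\,s+r,\,\kappa,\,\ell)\le0$ | a longest path |
| (B) | $s=r=v=0$, and $c=\tau$ or $\max(c,\tau)+u\le0$ | soft or hard Bellman backups |
| (M) | $s=r=v=0,\ \max(\tau,c+u)\le0<\tau+u$ | matching backups |
| (N) | $s=r=v=0,\ 0<\tau<-u<c$ | matrix norm backups |

*Table 2: Each family also includes its image under $u\leftrightarrow v$.*

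**Theorem 1 (Classification of types).** *Fix $w\in\mathbb Q^6$.*

1. *If $w$ is in (C), (A), (D), (B) or (M), it is tractable.*
2. *If $w$ is in (N), say with $v=0$, computing $F_w$ is polynomial-time equivalent to computing $\log\|M\|_{p_1\to p_2}$ for nonnegative matrices $M$, where*
$$1<p_1=\frac{c}{c-\tau}<p_2=\frac{c}{c+u}.$$
3. *Otherwise, computing $F_w$ is NP-hard. Except possibly when $\max(s,s+r)<0<\ell$, it is NP-hard even with additive error $1$.*

Parts 1 and 2 are proved in Appendix B and part 3 in Appendix C.

Only (C) and (D) have nonempty interior. A generic tractable type is therefore either concave or optimized by a deterministic state sequence, unless P = NP.

The hardness proof is organized by the signs of $s$ and $s+r$. These are the amounts earned per unit of entropy by carrying a state unchanged for one step, with a constant action or with an action that copies the state. When both are negative, carrying information is always penalized. Some of these types are still hard because an exponentially faint signal can cross the chain, and that is the case for which our proof needs high accuracy.

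### 3.2 Matching inference

Family (M) contains, for example, $h_w=I(A;Y|X)$. With $\gamma=\tau+u$, its value function satisfies

$$V_t(x)=\gamma\log\max_{\mathcal M}\sum_{(a,y)\in\mathcal M}\exp\frac{\theta_t(x,a,y)+V_{t+1}(y)}{\gamma},$$

where $\mathcal M$ ranges over matchings between actions and next states.

Each type in (A), (D) or (B) has the same values as some concave type. This fails for (M).

**Proposition 2.** *No type whose objective is concave on every instance has the same values as a type in (M).*

The proof is in Appendix B.

## 4 The tractable types and their use for planning

### 4.1 Nothing tractable lies between MMAP and planning

Call a type *calibrated* if it returns $\log\sum_{\boldsymbol x}\exp\sum_t\theta_t$ whenever each step has a single action. Marginal, MMAP and planning inference are calibrated. For $\eta\in[0,1]$, let $F^{(\eta)}$ be the value for the concave entropy term

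$$\eta H(Y|X,A)+(1-\eta)H(X|Y,A).$$

Thus $F^{(1)}=F^{\text{planning}}$, and $F^{(0)}$ is planning backwards in time.

**Corollary 3 (Characterization of planning).** *Assume P ≠ NP, and let $w$ be calibrated and tractable. Then there is an $\eta$ such that $F_w\ge F^{(\eta)}$ on every instance. If also $F_w\le F^{\text{planning}}$ on every instance, then $F_w=F^{\text{planning}}$.*

See Appendix D for the proof, which does not depend on the complexity of (N).

Any type whose value always lies between those of MMAP and planning is calibrated. It is therefore planning itself or intractable. Adding a constant that depends on the set sizes, as a uniform action prior does, cannot avoid this conclusion. All types agree on instances with a single allowed trajectory, so the constant would have to be zero.

### 4.2 Perturbing the planning entropy

Change one of the six planning weights by a small amount.

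- Raising any weight preserves concavity.
- Lowering $\tau$, $c$ or $u$ destroys concavity, but gives a type in (B).
- Lowering $v$, $r$ or $s$ gives an NP-hard type.

## 5 Related work

The question and the planning entropy come from Lázaro-Gredilla et al. (2024). The MMAP entropy is due to Liu and Ihler (2013). Hardness of MMAP on simple graphs goes back to Park and Darwiche (2004) and, for hidden Markov models, to the clique reduction of Lyngsø and Pedersen (2002). The latter is the closest antecedent of Appendix C.1. Other entropy corrections appear in information-constrained control (Tanaka et al., 2017) and active inference (Nuijten et al., 2026).

The algorithms for (C) and (B) use known ideas. Writing an entropy term as a sum of conditional entropies is the usual certificate of concavity (Heskes, 2006; Loh and Wibisono, 2014). The backups in (B) are those of risk-sensitive and maximum-entropy control (Howard and Matheson, 1972; Levine, 2018). Lemma 5 uses the standard decomposition of the entropy cone of three variables (see Zhang and Yeung, 1997).

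Several individual entropy problems are known to be hard. They include minimum-entropy coupling (Kovačević et al., 2012), minimum-entropy set cover (Halperin and Karp, 2005), and keeping the state entropy of an MDP low (Akshay et al., 2026). Lemma 4(iv) adapts the partition and covering ideas of the first two. Those problems prescribe marginals or dynamics. Here all distributions are free and the weights are fixed, so each type must enforce the constraints of its own reduction.

The duality between entropies and norms behind (N) is classical (Carlen and Cordero-Erausquin, 2009). Norms of nonnegative matrices are tractable for $p_1\ge p_2$ (Bhaskara and Vijayaraghavan, 2011; Pirazzini and Spielman, 2026). For $p_1<p_2$, hardness results such as that of Barak et al. (2012) allow signed entries. We know of neither a polynomial algorithm nor an NP-hardness proof for the nonnegative case.

## 6 Discussion

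The complexity of an entropy correction on a non-factored MDP can be read from Table 2, apart from the norm problem (N), which we do not settle. We also leave open whether the hard types with $\max(s,s+r)<0<\ell$ remain hard at low accuracy. All the hardness results carry over to factored MDPs, which contain chains as a special case.

## Appendix A. The two-variable problem

Constants in $O(\cdot)$ depend only on the weights. We use three standard facts.

- **Gibbs.** We have $\max_q\langle z\rangle_q+\beta H(q)=\operatorname{smax}^\beta z$ and $-H(q)=\max_p\langle\log p\rangle_q$.
- **Pinsker.** A KL divergence of at most $\delta$ gives total variation at most $\sqrt\delta$. This applies in particular to $\log n-H$ and to mutual information.
- **Guessing.** The most likely value of $U$ given $V$ is wrong with probability at most $H(U|V)$, because $H(q)\ge-\log\max q\ge1-\max q$.

The NP-hard problems used without citation are in Garey and Johnson (1979).

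For a table $\theta(i,j)$ and a distribution of $(U,V)$ on its allowed pairs, let

$$G=\max_q\ \langle\theta\rangle_q+\alpha H(U|V)+\beta H(V|U)+\gamma I(U;V).$$

Transposing the table exchanges $\alpha$ and $\beta$.

**Lemma 4.**

*(i) If $\alpha=\gamma$, or if $\alpha,\gamma\le0$, then $G=\operatorname{smax}^\gamma_i\operatorname{smax}^\beta_j\theta(i,j)$.*

*(ii) If $\alpha,\beta\le0<\gamma$, then $G=\gamma\log\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}e^{\theta(i,j)/\gamma}$, where $\mathcal M$ ranges over matchings.*

*(iii) If $\alpha,\beta>0>\gamma$ and $c=\alpha+\beta-\gamma$, then $G=c\log\|e^{\theta/c}\|_{c/(c-\beta)\to c/\alpha}$, with the exponential taken entrywise.*

*(iv) If $\beta,\gamma>0$, $\gamma\ne\beta$ and $\alpha<(\gamma-\beta)^+$, then computing $G$ to inverse-polynomial accuracy is NP-hard.*

*Proof.* (i) If $\alpha=\gamma$, the entropy term is $\beta H(V|U)+\gamma H(U)$, and we apply Gibbs twice. If $\alpha,\gamma\le0$, it is at most $\beta H(V|U)$. The resulting upper bound is attained with constant $U$, where equality holds.

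(ii) The entropy term equals $\beta H(V)+(\gamma-\beta)I(U;V)+\alpha H(U|V)$. For fixed $q(V)$ this is convex in $q(U|V)$, so some optimizer makes $U$ a function of $V$. Apply the symmetric argument within the support of that optimizer. The new support is a matching, on which the entropy term is $\gamma H(U,V)$. Gibbs gives the formula.

(iii) The entropy term is $cH(U,V)-(c-\alpha)H(U)-(c-\beta)H(V)$. The two Gibbs identities give

$$e^{G/c}=\max_{p,p'}\sum_{i,j}e^{\theta(i,j)/c}\,p(i)^{1-\alpha/c}\,p'(j)^{1-\beta/c}.$$

By Hölder duality this is the stated norm.

(iv) First suppose $\rho=\gamma-\beta>0$. Given positive integers $n_j$ in unary with sum $kB$, it is NP-hard to decide whether they split into $k$ groups of sum $B$. Let $U\in[k]$, $p_j=n_j/(kB)$ and $\theta(i,j)=\beta\log p_j$. The objective is

$$\rho\log k-\beta\,\mathrm{KL}(q_V\|p)-\rho\,(\log k-H(U))-(\rho-\alpha)H(U|V).$$

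An equal split attains $\rho\log k$. Conversely, suppose the value is within $\delta$ of this, and let $f(V)$ be the best guess of $U$. Each group $f^{-1}(i)$ has $p$-mass $1/k+O(\sqrt\delta)$. These masses are multiples of $1/(kB)$, so a small inverse-polynomial $\delta$ forces an equal split.

Now suppose $\gamma<\beta$, so that $\alpha<0$. Take an instance of exact cover by 3-sets on $n$ elements. Let $V$ be an element, $U$ a set containing it, and $\theta=0$. The objective is

$$\gamma H(V)+(\beta-\gamma)H(V|U)+\alpha H(U|V)\le\gamma\log n+(\beta-\gamma)\log3.$$

An exact cover attains the bound. Within $\delta$ of it, every element has probability $1/n+O(\sqrt\delta)$, the guess $f(V)$ fails with probability $O(\delta)$, and $|q(i,j)-q(i,j')|=O(\sqrt\delta)$ for $j,j'\in i$. Hence $q(f(j),j')\ge1/n-O(\sqrt\delta)$ for every $j'\in f(j)$. For small $\delta$ this exceeds the failure probability, so $f(j')=f(j)$. The sets $f(j)$ form an exact cover. ∎

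## Appendix B. Proof of the tractable cases and the norm equivalence

**Family (C).** Let $k=\min(\tau,c)$, so that $k\ge u^-+v^-$. Then

$$\begin{aligned}h_w\simeq{}&(\tau-k)H(Y|X)+(c-k)H(A|X,Y)+u^-H(Y|X,A)+v^-H(X|Y,A)\\&+(k-u^--v^-)H(A,Y|X)+u^+H(A|X)+v^+H(A|Y)\\&+rH(A)+sH(X).\end{aligned}$$

If $r\ge0$, all coefficients are nonnegative.

If $r<0$, write the last line as $(s+r)H(X)+|r|(H(X)-H(A))$. Adding $H(X)-H(A)$ to the three entropies in the middle line turns them, up to $\simeq$, into $H(X,Y|A)$, $H(X|A)$ and $H(Y|A)$. Their coefficients sum to $k+u+v\ge|r|$, so they absorb the whole term.

Conditional entropy is concave in the joint distribution. We are thus maximizing an explicit concave function over a rational polytope, which the ellipsoid method does in polynomial time (Grötschel et al., 1988).

**Family (A).** Optimizing $q(a|x,y)$ replaces each table by $\operatorname{smax}^c_a\theta_t(x,a,y)$. The remaining term $\tau H(Y|X)+sH(X)$ is concave.

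**Family (D).** Let $J=I(X;Y)-I(X;Y|A)$, which is symmetric in the three variables.

**Lemma 5.** *We have $J^-\le\min(H(A|X),H(A|Y))$. If $\ell\le0$ and $b=\tau+(u+r)^+$, then*

$$h_w-b\,(H(Y)-H(X))\le\alpha_0H(A|X,Y)+\kappa J^-+\max(s,s+r)\,I(X;Y).$$

*Proof.* Put $j_{XY}=I(X;Y|A)-J^-$, which equals $\min(I(X;Y),I(X;Y|A))\ge0$. Define $j_{XA}$ and $j_{AY}$ likewise. Their nonnegativity gives the first claim. The chain rule gives

$$\begin{aligned}h_w={}&\tau H(Y|X,A)+(\tau+u+r)j_{AY}+sH(X|A,Y)+(s+v+r)j_{XA}\\&+\alpha_0H(A|X,Y)+\kappa J^-+s\,j_{XY}+(s+r)J^+.\end{aligned}$$

Also $H(Y)-H(X)=H(Y|X,A)+j_{AY}-H(X|A,Y)-j_{XA}$. After subtracting $b$ times this, the first two coefficients are at most $0$ and the next two are at most $\ell$. Finally, $j_{XY}+J^+=I(X;Y)$. ∎

In (D), the lemma bounds $F_w$ by the value for the entropy term $\alpha_0H(A|X,Y)$. That value is the length of a longest path with edge lengths $\operatorname{smax}_a^{\alpha_0}\theta_t(x,a,y)$. It is attained with deterministic states, where $h_w=\alpha_0H(A|X,Y)$. So the bound is exact.

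**Families (B), (M) and (N).** When $s=r=v=0$, the term $h_w$ is the average over $X$ of a two-variable entropy term, with $(U,V)=(A,Y)$ and

$$(\alpha,\beta,\gamma)=(c+u,\ \tau,\ \tau+u).\tag{1}$$

The conditionals $q_t(a,y|x)$ can be chosen freely. Backward induction gives $F_w=V_0$, where $V_T=0$ and $V_t(x)$ is the value $G$ of the table $\theta_t(x,a,y)+V_{t+1}(y)$. Errors add over time.

Lemma 4(i), (ii) and (iii) evaluate the backup for (B), (M) and (N) respectively. After subtracting the largest entry of a table, its exponentials can be rounded to polynomially many bits. Maximum-weight matching takes polynomial time. This proves part 1 and one direction of part 2.

For any type, a two-step instance whose last step has one action and zero entries is a two-variable problem, with

$$(\alpha,\beta,\gamma)=(\alpha_0,\ \tau+s,\ \tau+s+u+r).\tag{2}$$

Taking $\theta_0=c\log M$ proves the other direction of part 2. ∎

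**Proof of Proposition 2.** In (2), take zero entries on one column, one row, or the diagonal of a $2\times2$ table. The values are $\alpha^+\log2$, $\beta^+\log2$ and $\gamma^+\log2$. The uniform distribution on the full table is the average of those on the two diagonals. Concavity therefore forces $\gamma\le\alpha+\beta$, and hence $\gamma^+\le\alpha^++\beta^+$. In (M), with $v=0$, we have $\alpha^+=\beta^+=0<\gamma^+$. The case $u=0$ follows by time reversal. ∎

## Appendix C. Proof of hardness

Let $w$ lie outside all the families in Table 2. We treat four exhaustive cases for the signs of $s$ and $s+r$.

Concatenating instances adds their values, so an inverse-polynomial gap implies hardness at additive error $1$. Every reduction below has such a gap, except the first one in C.3.

A step *records* nothing, $Y$, $X$ or both if its only allowed action is a constant, $Y$, $X$ or $(X,Y)$ respectively. The contributions are:

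| Records | Value of $h_w$ |
|---|---|
| nothing | $\tau H(Y\mid X)+sH(X)$ |
| $Y$ | $(\tau+u)H(Y\mid X)+rH(Y)+sH(X)$ |
| $X$ | $\tau H(Y\mid X)+vH(X\mid Y)+(r+s)H(X)$ |
| both | $(\tau+u+r)H(Y\mid X)+vH(X\mid Y)+(r+s)H(X)$ |

A *greedy step* records $Y$ exactly when $u+r>0$, and $X$ exactly when $v+r>0$. For such a step,

$$h_w\simeq(\ell-s')H(Y|X)+s'H(X)\quad\text{for a fixed }s'\in\{s,s+r\}.\tag{3}$$

A *copy step with label $f$* forces $Y=X$ and $A=f(X)$. It contributes $sH(X)+rH(f(X))$.

Unless stated otherwise, allowed entries are zero, and the first and last steps record nothing.

### C.1 The case $\min(s,s+r)<0\le\max(s,s+r)$

For every $\epsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\epsilon}$ from those with independence number at most $n^\epsilon$ (Zuckerman, 2007). Let the state $X\in\mathbb Z_n$ be a vertex, with law $q$.

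**A block for each edge $\{i,j\}$.** We build a block that preserves $X$, contributes at most $-\min(q_i,q_j)$, and can contribute $0$ when $q_iq_j=0$.

Suppose $s<0\le s+r$. Choose integers $k\ge1/r$ and $k'\ge0$ with $(k+k')s+kr=0$. Use $k$ copy steps whose label $f$ merges only $i$ and $j$, and $k'$ copy steps with a constant label. The total is $-krH(X|f(X))$, and the guessing bound applies.

Suppose $s+r<0\le s$. Append to $X$ a bit $B$ that must be $0$ at $i$, must be $1$ at $j$, and is free elsewhere. Use $k$ copy steps with label $B$ and $k'$ with label $(X,B)$, and then drop $B$. The appending and dropping steps record nothing. Choose $k,k'$ so that $(k+2)s+k'(s+r)=0$ and $k|r|\ge|\tau-s|+1$. The total is

$$(\tau-s)H(B|X)+krH(B)\le-H(B)\le-\min(q_i,q_j).$$

It is zero when $B$ is constant.

A *filter* consists of $n^3$ copies of the block for every edge.

**A profitable step.** Since $w$ is not in (D), some $e\in\{s,s+r,\ell,\kappa\}$ is positive. For $e=s$ or $e=s+r$, use a copy step with constant or identity label. For $e=\ell$, use a greedy step. For $e=\kappa$, use the step with $A=Y-X$.

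Let $|S|\ge n^{1-\epsilon}$, and take $X,Y$ uniform on $S$, independent in the last two cases. The step then contributes $(e-O(\epsilon))\log n$. In the last case this uses $\log|S|\le H(A)\le\log n$.

**The instance.** Fix an integer $d$ with $de\ge|\tau|+|s|+1$. Between the first and last steps, place $d+1$ filters separated by $d$ profitable steps. A large independent set gives $F_w\ge(1-O(\epsilon))\log n$.

Now suppose every independent set has size at most $n^\epsilon$. A deterministic trajectory has value $0$, and the steps outside the filters contribute $O(\log n)$. So at an optimum, for large $n$, each filter has $\min(q_i,q_j)<n^{-2}$ on every edge.

The vertices of mass at least $n^{-2}$ then form an independent set of mass at least $1-1/n$. Hence the state entering each filter has entropy at most $\epsilon\log n+O(1)$. Outside the filters, actions are functions of the adjacent states. Therefore $F_w\le O(\epsilon\log n+1)$, and a small fixed $\epsilon$ separates the two cases.

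### C.2 The case $\min(s,s+r)\ge0$ and $\max(s,s+r)>0$

We first isolate a reduction that is used again in C.4.

**Lemma 6.** *Let $c<0\le\tau$, and let $u$, $v$, $u+v+r$, $\rho_1$ and $\rho_2$ be positive. It is NP-hard to maximize*

$$\rho_1H(X)+\rho_2H(Y)+\tau H(Y|X)+cH(A|X,Y)+uH(A|X)+vH(A|Y)+rH(A)$$

*to inverse-polynomial accuracy over distributions on a given set of triples.*

*Proof.* Completing a partial Latin square of order $n$ is NP-hard (Colbourn, 1984). Allow $(x,a,y)\in[n]^3$ when cell $(x,y)$ is empty or contains $a$.

The last three terms equal $(u+v+r)H(A)-uI(A;X)-vI(A;Y)$. So the objective is at most $(\rho_1+\rho_2+\tau+u+v+r)\log n$, and the uniform distribution on a completion attains this.

Within $\delta$ of the bound, both $(X,A)$ and $(Y,A)$ are $O(\sqrt\delta)$-close to uniform on $[n]^2$. Also, the best allowed guess $f(X,Y)$ of $A$ fails with probability $O(\delta)$. For small $\delta$, every symbol thus occurs in every row and column of $f$, so $f$ is a completion. ∎

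In the present case, copy steps add an arbitrarily large multiple of the entropy of any chosen state. We use one main step, padded in this way. Since $w$ is not in (C), either $\tau+\mu<0$ or $c+\mu<0$.

**Suppose $\tau+\mu<0$.** The four recording steps give $H(X,Y)$ the coefficients $\tau$, $\tau+u$, $\tau+v$ and $\tau+u+v+r$. If one of them, $k$, is negative, we obtain

$$\langle\theta(X,Y)\rangle+kH(X,Y)+\rho_1H(X)+\rho_2H(Y),\tag{4}$$

with $\rho_1,\rho_2>|k|$ and an arbitrary table. This is hard by Lemma 4(iv), with $(\alpha,\beta,\gamma)=(k+\rho_2,\ k+\rho_1,\ k+\rho_1+\rho_2)$.

Otherwise $k=\tau+u+v<0$ and $r>0$. Use states $X=(X',K)$ and $Y=(Y',K)$ with components in $\mathbb Z_n$, the action $A=X'+Y'+K$, and entries $\theta(X',Y')$. Any two of $X,A,Y$ determine the third, so the objective is (4) plus $rH(A)$.

This equals $\gamma H(K)+rH(A)$ plus the average, over $K$, of (4) for $(X',Y')$. Taking $K$ uniform and independent maximizes all three parts at once. The value is $(\gamma+r)\log n$ plus the maximum of (4), so it is again hard.

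**Suppose $\tau+\mu\ge0>c+\mu$.** Then $\tau\ge0$. Since $w$ is not in (A), $(u,v,r)\ne0$.

Give the main step an arbitrary table on its action and one padded state $V$. Take $V=X$ with $Y$ constant, or $V=Y$ with $X$ constant, or $V=X=Y$. The entropy term is

$$\beta H(V)+\rho H(A)+(\alpha_0-\rho)H(A|V),$$

with $\beta$ as large as we wish and $\rho=v+r$, $u+r$ or $r$ respectively. Here $\alpha=\alpha_0$ and $\gamma=\beta+\rho$, so Lemma 4(iv) applies if $\rho\ne0$ and $\alpha_0<\rho^+$.

Some $\rho$ is nonzero. If the lemma applies to none of the three, then $\alpha_0\ge0$ and $\alpha_0\ge\rho$ for all three. That is, $c+u$, $c+v$, $c+u+v$ and $c+u+v+r$ are nonnegative. Now $c+\mu<0$ forces $c<0$, and so $u,v,u+v+r>0$. Lemma 6 applies.

### C.3 The case $\max(s,s+r)<0$

Since $w$ is not in (D), either $\ell>0$ or $\ell\le0<\kappa$.

**Suppose $\ell>0$.** Make every step greedy, including the first and last. By (3), after rescaling, the problem is to maximize

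$$\langle\theta\rangle+H(\boldsymbol x)-\sigma\sum_tH(x_t),\qquad\sigma=\frac{-s'}{\ell-s'}\in(0,1).\tag{5}$$

We may maximize over all laws of the state trajectory $\boldsymbol x$, since the Markov law maximizes $H(\boldsymbol x)$ for given pair marginals.

We reduce from positive one-in-three SAT, with $n$ variables and $m$ clauses. Let $\Omega=[m]\times\mathbb Z_3$ and $S_z=[m]\times\{z\}$. Fix an integer $k\ge1/\sigma$.

The $D=nk$ interior states form $n$ blocks of length $k$. In block $i$ the state is $x_t=(B_i,g_t)$, where $g_t\in\Omega$ and the bit $B_i$ is constant through the block. A trajectory has weight

$$e^{\theta(\boldsymbol x)}=\sum_{g_0\in S_0}\ \sum_{g_{D+1}\in S_1}\ \prod_{t=0}^D\big(1+\mathbf 1[g_{t+1}=\pi_t(g_t)]\big).$$

The permutation $\pi_t$ is the identity unless $t$ ends block $i$ and $B_i=1$. In that case it sends $(j,z)$ to $(j,z+1)$ for each clause $j$ containing variable $i$. The weight factorizes over consecutive states, as required.

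*The bits can be taken deterministic.* We have $H(\boldsymbol x)\le\sum_iH(B_i)+H(\boldsymbol x|\boldsymbol B)$. In block $i$, we also have $H(x_t)\ge H(B_i)+H(x_t|\boldsymbol B)$. Since $k\sigma\ge1$, the objective (5) is at most its average conditional on $\boldsymbol B$.

*The value for fixed bits.* Relabel the $g_t$ to remove the permutations. This replaces $S_1$ by a set $S$ of size $m$. We have $S=S_0$ exactly when every clause contains one true variable.

By Gibbs, the exponential of the value is the maximum, over distributions $p_1,\dots,p_D$ on $\Omega$, of

$$Z=\sum_{g_0,\dots,g_{D+1}}\ \prod_{t=0}^{D+1}f_t(g_t)\prod_{t=0}^D\big(1+\mathbf 1[g_t=g_{t+1}]\big)=\sum_{\mathcal P}\prod_{I\in\mathcal P}\ \sum_{g\in\Omega}\ \prod_{t\in I}f_t(g).$$

Here $f_0=\mathbf 1_{S_0}$, $f_{D+1}=\mathbf 1_S$, and $f_t=p_t^\sigma$ otherwise. The sum on the right is over partitions $\mathcal P$ of $\{0,\dots,D+1\}$ into intervals. Let $Z^*$ be the maximum when $S=S_0$.

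*The gap.* Suppose $S\ne S_0$, and take optimal $p_t$. As a function of one $p_t$, $Z=\sum_gC(g)p_t(g)^\sigma$, where the coefficients differ by factors of at most $4$. Hence $p_t\propto C^{1/(1-\sigma)}$, and

$$f_t\ge p_t\ge\omega:=\frac{4^{-1/(1-\sigma)}}{3m}\qquad(1\le t\le D).$$

Order $\Omega$ with $S_0$ first, and sort every $f_t$ decreasingly. Both end functions become $\mathbf 1_{S_0}$, so the new $Z$ is at most $Z^*$.

A sum of products of nonnegative sequences cannot decrease when all the sequences are sorted alike (Ruderman, 1952). So no term of $Z$ decreases.

Consider the term with a single interval. Before sorting, it sums $\prod_{t=1}^Df_t$ over $S_0\cap S$. By the same inequality, this is at most the sum of the first $m-1$ sorted products. After sorting, it is the sum of the first $m$. Thus $Z\le Z^*-\omega^D$.

Since $Z^*\le(6m)^{D+2}$, the value is $\log Z^*$ for satisfiable formulas, and at most $\log Z^*-2^{-\mathrm{poly}(n,m)}$ otherwise. A second query gives $\log Z^*$: use the same instance with every $\pi_t$ equal to the identity and with $S_1$ replaced by $S_0$.

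**Suppose $\ell\le0<\kappa$.** We reduce from 3-coloring a graph on $\mathbb Z_n$. States are vertex–color pairs $X=(K,B)$ and $Y=(K',B')$, and the action is $A=K'-K$. Forbid equal vertices with different colors, and adjacent vertices with equal colors. Repeat this step $D$ times.

Given a proper coloring, independent uniform vertices yield $F_w\ge D\kappa\log n-O(\log n)$.

Conversely, put $\sigma=-\max(s,s+r)>0$. By Lemma 5, the objective is at most $O(\log n)$ plus the sum of $\kappa J^--\sigma I(X;Y)$ over the $D$ steps. Moreover, $J^-\le\min(H(K),H(K'))$.

Suppose one summand is at least $\kappa\log n-\delta$. Then $K$ and $K'$ are $O(\sqrt\delta)$-close to uniform, and $X,Y$ are $O(\sqrt\delta)$-close to independent. Let $\chi(i)$ and $\chi'(j)$ be the most likely colors given $K=i$ and $K'=j$.

Every pair $((i,\chi(i)),(j,\chi'(j)))$ has probability at least $1/(9n^2)-O(\sqrt\delta)$. For a small inverse-polynomial $\delta$, all these pairs are allowed. Hence $\chi=\chi'$, and this coloring is proper.

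A graph with no proper coloring therefore has $F_w\le D(\kappa\log n-\delta)+O(\log n)$. A polynomially large $D$ separates the two cases.

### C.4 The case $s=r=0$

**Suppose $uv=0$.** By time reversal, assume $v=0$, and use the parameters (1). In these parameters, (C) says that $\alpha,\beta,\gamma\ge0$ and $\gamma\le\alpha+\beta$.

If $\gamma\le0$, then $w$ is in (B) when $\alpha\le0$, in (D) when $\beta\le0$, and in (C) or (N) otherwise. So $\gamma>0$.

Put $\beta'=\max(\alpha,\beta)$ and $\alpha'=\min(\alpha,\beta)$. Excluding (M) gives $\beta'>0$. Excluding (A) and (B) gives $\gamma\ne\beta'$. Excluding (C) gives $\alpha'<(\gamma-\beta')^+$. Lemma 4(iv) now applies to the two-step instance, transposed if necessary.

For the rest of the proof, $uv\ne0$. Since $\kappa\le\ell$ and $w$ is not in (D), we have $\ell>0$. Put $\nu=u^-+v^--\tau$.

**Suppose $\nu\le0$.** Excluding (C) gives $c<u^-+v^-$.

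If $u,v>0$, then $c<0\le\tau$. Use three steps, with the first recording $Y$ and the last recording $X$. Lemma 6 applies with $\rho_1=\tau+u$ and $\rho_2=v$.

Otherwise, assume $v<0$ by time reversal. In (2) we have $\beta=\tau>0$, $\gamma=\tau+u>0$, $\gamma-\beta=u\ne0$ and $\alpha=c+u+v<u^+$. Lemma 4(iv) applies.

**Suppose $\nu>0$.** Use interior states $W_0,\dots,W_k$. The first step records $Y$ exactly when $u>0$, and the last records $X$ exactly when $v>0$. The other steps record $Y$ exactly when $u<0$, and $X$ exactly when $v<0$. Each of these other steps contributes $-\nu H(Y|X)+v^-(H(Y)-H(X))$. The total entropy term is

$$|u|H(W_0)+|v|H(W_k)-\nu\Big(H(W_0)+\sum_{i<k}H(W_{i+1}|W_i)\Big).$$

For $k=1$, this is the two-variable problem with parameters $(|v|-\nu,\ |u|-\nu,\ \ell)$. It is hard by Lemma 4(iv) if $\max(|u|,|v|)>\nu$.

It remains to treat $|u|,|v|\le\nu$. Take $k=2$, which gives

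$$\big(|u|H(W_0)-\nu H(W_0|W_1)\big)+\big(|v|H(W_2)-\nu H(W_2|W_1)\big)-\nu H(W_1).$$

The first bracket equals $|u|I(W_0;W_1)-(\nu-|u|)H(W_0|W_1)$. For fixed $q(W_1)$, it is convex in $q(W_0|W_1)$. The second bracket is similar. So we may take $W_0$ and $W_2$ to be functions of $W_1$.

Among the used middle states with the same endpoints, move all mass to the best one. This does not lower the objective. Lemma 4(ii), applied to $(W_0,W_2)$, then gives

$$e^{F_w/\ell}=\max\ \sum_{\text{paths}}e^{\theta(\text{path})/\ell},\tag{6}$$

where the maximum is over families of vertex-disjoint paths through the three layers. Each path is thus scored by the product of two arbitrary positive edge weights.

We reduce maximum cut to (6). Let $\Lambda$ be the Laplacian of a graph with $n\ge3$ vertices. It is positive semidefinite, so the maximum of $\xi^\top\Lambda\zeta$ over $\xi,\zeta\in\{\pm1\}^n$ is four times the maximum cut. Put $\epsilon=n^{-5}$, and let the middle layer be $[n]^2\times\{\pm1\}$.

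- For each $i$, put the $2n$ middle states $(i,\cdot,\cdot)$ on a cycle, alternating with $2n$ new left states. Label its two perfect matchings by $\xi_i=\pm1$. In matching $\xi_i$, give the edge at $(i,j,z)$ weight $1+\epsilon z\xi_i$.
- For each $j$, do the same with the states $(\cdot,j,\cdot)$ and new right states. Use labels $\zeta_j=\pm1$ and weights $1+\epsilon z\Lambda_{ij}\zeta_j$.

A family that misses a middle state scores at most $(2n^2-1)(1+\epsilon n)^2<2n^2$. A family that uses them all chooses one matching on each cycle. It scores

$$\sum_{i,j,z}(1+\epsilon z\xi_i)(1+\epsilon z\Lambda_{ij}\zeta_j)=2n^2+2\epsilon^2\,\xi^\top\Lambda\zeta.$$

So an inverse-polynomial approximation of $F_w$ determines the maximum cut. This completes the proof of Theorem 1. ∎

## Appendix D. Proof of the characterization of planning

Consider a free bit held in $k\ge1$ consecutive states, with constant actions and zero entries. Its value is $(\tau+ks)^+\log2$. Calibration forces $\tau=1$ and $s=0$. Then $\ell\ge1$, so $w$ is not in (D). By Theorem 1, either $w$ is in (C), or $r=0$ and $uv=0$.

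If $r=v=0$, take an optimizer for planning in which $A$ is a function of $X$. One exists by the recursion for (B). At this point $h_w=H(Y|X,A)$, so $F_w\ge F^{(1)}$. By time reversal, $r=u=0$ gives $F_w\ge F^{(0)}$.

In (C), we have $r\ge0$ and $u^-+v^-\le\min(1,c)$. With $\eta=u^-$,

$$\begin{aligned}h_w&\ge H(Y|X)-u^-I(A;Y|X)-v^-I(A;X|Y)\\&\ge H(Y|X)-\eta I(A;Y|X)-(1-\eta)I(A;X|Y)\\&\simeq\eta H(Y|X,A)+(1-\eta)H(X|Y,A).\end{aligned}$$

Hence $F_w\ge F^{(\eta)}$.

Finally, take the two-step instance with zero entries in which a binary action determines an equal next state, and the last action is constant. It has $F^{(\eta)}=(1-\eta)\log2$ and $F^{\text{planning}}=0$. If $F_w\le F^{\text{planning}}$ always, then $\eta=1$, and so $F_w=F^{\text{planning}}$ on every instance. ∎
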